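\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=25mm]{geometry}
\usepackage[british]{babel}
\usepackage{amsthm,mathtools,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\DI}{D_I}
\newcommand{\DO}{D_O}
\newcommand{\SI}{\Sigma_I}
\newcommand{\Lang}{\mathcal L}
\newcommand{\out}{\mathrm{out}}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\linG}{\langle G\rangle}
\newcommand{\BB}{\mathcal B}

\title{Worst-Case Optimal Input Sets for\\ Unambiguous Symbolic Finite State Machines}
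\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang and Peleska showed that two deterministic, completely specified symbolic finite state machines (SFSMs) are language equivalent if they agree on all words over a finite set of representative inputs. For $r$ guards and $t\ge2$ output assignments, all depending on the current input only, they bound the size of this set by $r(r+1)t(t-1)/4$. We prove that $r(t-1)$ inputs suffice and that this is the exact worst-case number. The result holds for all unambiguous SFSMs, which may be partial and nondeterministic. For deterministic, completely specified machines, we characterise the input sets that preserve equivalence and, given a state bound, obtain complete testing and learning methods. We then allow the two machines to use $K$ registers in total, with polynomial or real analytic assignments and with guards that do not read the registers. Under a density condition on the guards, $r(K+1)$ generic inputs suffice for unambiguous machines. This number is again optimal in the worst case.
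\end{abstract}

\section{Introduction}\label{sec:intro}
This article determines how many concrete inputs are needed, in the worst case, to establish language equivalence of unambiguous \emph{symbolic finite state machines} (SFSMs) with known sets of guards and output assignments.

\paragraph{Background.}
The W-method~\cite{Vas,Chow} produces complete test suites for deterministic finite state machines (DFSMs), and algorithms in the style of $L^*$~\cite{Angluin} learn such machines from queries. Both need a finite input alphabet. Its size matters: for a reference model with $n$ states and an implementation with at most $m$ states, it enters the size of the plain W-method suite with exponent $m-n+1$.

An SFSM may have infinitely many inputs. Its transitions carry guards from a set $G$ and output assignments from a set $E$. Huang and Peleska~\cite{HP} call a finite input set $\SI$ \emph{representative} if it meets every non-empty overlap of two guards and separates, on each overlap, any two assignments that differ there. Their main theorem~\cite[Theorem~4.1]{HP} states that deterministic, completely specified SFSMs which agree on $\SI^*$ are language equivalent. For $r=|G|$ and $t=|E|\ge2$, they obtain
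\[
|\SI|\le r(r+1)t(t-1)/4
\]
in~\cite[Proposition~3.1]{HP}. We know of no better published bound.

\paragraph{Motivation.}
The quadratic dependence on $r$ is forced by the definition of representative sets (Example~\ref{ex:grid}). Removing it requires an equivalence theorem that applies when most overlaps have no witness. Moreover, the theorem of~\cite{HP} excludes partial machines, nondeterministic machines and outputs that depend on stored data. These extensions are listed there as future work.

\paragraph{Main contributions.}
We assign a vector to each input/output pair and select inputs whose vectors span all others. The main theorem (Theorem~\ref{th:main}) shows that such a set preserves equivalence of all \emph{unambiguous} SFSMs over $(G,E)$, that is, of all machines with at most one run per trace. For $t\ge2$, at most
\[
r(t-1)
\]
inputs are needed. This bound is attained for all $r\ge1$ and $t\ge2$, already by deterministic machines with one state (Proposition~\ref{prop:lower}). Every representative set contains a subset within this bound that still preserves equivalence (Corollary~\ref{cor:prune}). There are three further results.
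\begin{itemize}
\item For deterministic, completely specified SFSMs and $t\ge2$, we replace the sufficient condition of~\cite{HP} for $(G,E)$ by a necessary and sufficient one (Theorem~\ref{th:exact}).
\item For the same machines and a known state bound, the smaller alphabets support complete testing and learning (Corollary~\ref{cor:test}, Theorem~\ref{th:learn}). Given a solver for Boolean combinations of guards and output equalities, at most $r(t-1)+2$ calls construct the alphabet (Proposition~\ref{prop:alg}).
\item We extend the equivalence theorem to unambiguous machines with $K$ registers in total and polynomial or real analytic assignments (Theorem~\ref{th:reg}). Under a density condition on the guards, $r(K+1)$ generic inputs suffice. This number does not depend on the number of states or on the assignments, and it is optimal as a function of $r$ and $K$ (Proposition~\ref{prop:reglower}).
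\end{itemize}

\paragraph{Assumptions.}
Guards always depend on the current input only. Outside Section~\ref{sec:reg}, so do output assignments, and the data domains are arbitrary sets. The finite sets $G$ and $E$ are known and cover both machines being compared. Applications to testing and learning need a reliable reset and a bound on the number of implementation states.

\paragraph{Overview.}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:span} introduces spanning input sets. Section~\ref{sec:mbt} contains the main theorem, the lower bound and the characterisation. Learning is treated in Section~\ref{sec:learn} and the construction of input sets in Section~\ref{sec:alg}. Section~\ref{sec:reg} adds registers. Sections~\ref{sec:related} and~\ref{sec:conc} contain related work and the conclusion.

\section{Preliminaries}\label{sec:prelim}
We use the model of~\cite{HP}, without requiring determinism or complete specification. For a statement $\psi$, the value $[\psi]$ is $1$ if $\psi$ holds and $0$ otherwise.

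\paragraph{Symbolic finite state machines.}
Let $\DI$ and $\DO$ be non-empty sets of inputs and outputs. A \emph{guard} is identified with a subset of $\DI$, and an \emph{output assignment} with a function $\DI\to\DO$. We fix a set $G$ of $r\ge1$ guards and a set $E=\{e_1,\dots,e_t\}$ of $t\ge1$ distinct assignments.

An \emph{SFSM over $(G,E)$} is a triple $M=(Q,q_0,h)$ with a finite state set $Q$, an initial state $q_0$ and transitions $h\subseteq Q\times G\times E\times Q$. Transitions with empty guards are discarded. An input $a$ \emph{enables} $(q,g,e,q')$ if $a\in g$. The machine is \emph{deterministic} if each input enables at most one transition from each state, and \emph{completely specified} if it enables at least one.

\paragraph{Concrete semantics.}
A \emph{run} for the trace $a_1/b_1\dots a_n/b_n$ is a sequence of transitions $(q_{i-1},g^{(i)},e^{(i)},q_i)$, $1\le i\le n$, with $a_i\in g^{(i)}$ and $e^{(i)}(a_i)=b_i$. The language $\Lang(M)$ consists of the traces that have a run. We call $M$ \emph{unambiguous} if no trace has two runs. Deterministic machines are unambiguous. So are nondeterministic machines in which state, input and output determine the transition.

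\paragraph{Finite instantiations.}
For $X\subseteq\DI$, let $\Lang(M)|_X$ be the set of traces in $\Lang(M)$ whose inputs all lie in $X$. Two machines are \emph{$X^*$-equivalent} if these sets coincide. The same term applies to states, taken as initial states. If $M$ is deterministic and completely specified, its restriction to a non-empty finite set $\SI$ is a DFSM, denoted by $M|_{\SI}$.

A set $\SI\subseteq\DI$ is \emph{sufficient} for a class of machines if any two $\SI^*$-equivalent machines in the class have the same language. By~\cite[Theorem~4.1]{HP}, a set that is representative for $(G,E)$ is sufficient for the deterministic, completely specified SFSMs over $(G,E)$.

\section{Spanning input sets}\label{sec:span}
Overlapping guards give rise to linear relations between inputs. We describe these relations by vectors over $\QQ$. No algebraic structure on $\DI$ or $\DO$ is needed.

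\begin{definition}
The \emph{guard vector} of $a\in\DI$ is $\gamma(a)=([a\in g])_{g\in G}\in\QQ^G$. For $X\subseteq\DI$, let $\Gamma(X)$ be the linear span of $\{\gamma(a)\mid a\in X\}$. The \emph{rank} of $G$ is
\[
\rho=\dim\Gamma(\DI)\le r.
\]
The set $\linG$ consists of all guards $g\subseteq\DI$ for which some linear form $\lambda_g$ on $\QQ^G$ satisfies $[a\in g]=\lambda_g(\gamma(a))$ for all $a\in\DI$. We fix one such form for each $g\in\linG$.
\end{definition}

The set $\linG$ is finite and contains $G$. It is closed under disjoint unions and under differences $g\setminus g'$ with $g'\subseteq g$. It can have $2^r$ elements.

\begin{definition}
The \emph{label vector} $\chi(a,b)\in\QQ^{G\times E}$ of $(a,b)\in\DI\times\DO$ is given by
\[
\chi(a,b)_{g,e}=[a\in g]\,[e(a)=b].
\]
For $X\subseteq\DI$, let $V(X)$ be the linear span of $\{\chi(a,b)\mid a\in X,\ b\in\DO\}$. A set $\SI\subseteq\DI$ \emph{spans} $X$ if $V(X)\subseteq V(\SI)$.
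\end{definition}

Identify $\QQ^{G\times E}$ with $\QQ^G\otimes\QQ^E$, and let $\one\in\QQ^E$ be the all-ones vector. For fixed $a$, each vector $\chi(a,b)$ lies in $\gamma(a)\otimes\QQ^E$. It is zero unless $b=e(a)$ for some $e\in E$, and the sum over all $b$ is $\gamma(a)\otimes\one$. Hence
\begin{equation}\label{eq:sandwich}
\Gamma(X)\otimes\one\ \subseteq\ V(X)\ \subseteq\ \Gamma(X)\otimes\QQ^E .
\end{equation}

\begin{proposition}\label{prop:size}
Every $X\subseteq\DI$ has a subset $\SI$ that spans $X$ and satisfies $|\SI|\le\rho\max\{1,t-1\}$.
\end{proposition}
\begin{proof}
Let $\pi\colon\QQ^G\otimes\QQ^E\to\QQ^G\otimes(\QQ^E/\QQ\one)$ be the quotient map. Its kernel is $\QQ^G\otimes\one$.

Start with $\Sigma_1=\emptyset$. While some input from $X$ enlarges the space $\pi V(\Sigma_1)$, add it to $\Sigma_1$. At the end, $\pi V(\Sigma_1)=\pi V(X)$. Put $\rho_1=\dim\Gamma(\Sigma_1)$. By~\eqref{eq:sandwich}, $\pi V(\Sigma_1)$ is contained in $\Gamma(\Sigma_1)\otimes(\QQ^E/\QQ\one)$. Each added input has raised the dimension, so $|\Sigma_1|\le\rho_1(t-1)$.

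Now add at most $\rho-\rho_1$ further inputs from $X$ to obtain a set $\SI$ with $\Gamma(\SI)=\Gamma(X)$. Then
\[
|\SI|\le\rho_1(t-1)+\rho-\rho_1\le\rho\max\{1,t-1\}.
\]
Every vector of $V(X)$ differs from some vector of $V(\Sigma_1)$ by an element of
\[
(\Gamma(X)\otimes\QQ^E)\cap(\QQ^G\otimes\one)=\Gamma(X)\otimes\one=\Gamma(\SI)\otimes\one .
\]
By~\eqref{eq:sandwich}, this element lies in $V(\SI)$. Thus $\SI$ spans $X$.
\end{proof}

\begin{example}[Two sensors]\label{ex:grid}
Let $\DI=\RR^2$, and divide each coordinate axis into $p\ge2$ non-empty intervals. Each of the $r=2p$ guards tests whether one coordinate lies in one interval. Let all assignments be constant. A representative set must meet all $p^2$ cells of the grid. However, inputs $a_{ij}$ chosen from the cells $(i,j)$ satisfy
\[
\chi(a_{ij},b)=\chi(a_{i1},b)+\chi(a_{1j},b)-\chi(a_{11},b).
\]
So the $2p-1$ inputs in the first row and the first column span $\DI$.

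For a variant, split each cell into $t-1\ge1$ non-empty parts. Let $E$ consist of the zero function and, for each $l<t$, the indicator function of the union of all $l$-th parts. A representative set must now meet every part, so it has at least $r^2(t-1)/4$ elements. Proposition~\ref{prop:size} gives a spanning set with at most $(r-1)(t-1)$ elements.
\end{example}

\section{Model-based testing}\label{sec:mbt}
The proof in~\cite{HP} replaces an input word by a test word that follows the same path in both machines. Over a spanning set, such a word need not exist. We use a linear combination of test words instead. The technique of counting runs by matrix products is classical~\cite{Schutz,SH}.

\begin{theorem}\label{th:main}
Let $M$ and $M'$ be unambiguous SFSMs over $(\linG,E)$, and let $\SI$ span $X\subseteq\DI$. If $M$ and $M'$ are $\SI^*$-equivalent, then they are $X^*$-equivalent.

In particular, there is a set of at most $\rho\max\{1,t-1\}$ inputs, depending only on $G$ and $E$, that is sufficient for all unambiguous SFSMs over $(\linG,E)$.
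\end{theorem}
\begin{proof}
Let $M=(Q,q_0,h)$. For $z\in\QQ^{G\times E}$ and $e\in E$, write $z_e=(z_{g,e})_{g\in G}$. Define a $Q\times Q$ matrix $A(z)$, linear in $z$, by
\[
A(z)_{q,q'}=\sum_{(g,e)\,:\,(q,g,e,q')\in h}\lambda_g(z_e).
\]
Since $\chi(a,b)_e=[e(a)=b]\,\gamma(a)$, we have $\lambda_g(\chi(a,b)_e)=[a\in g]\,[e(a)=b]$. Thus $A(\chi(a,b))_{q,q'}$ counts the transitions from $q$ to $q'$ that accept $a$ and produce $b$. For $n\ge1$, put
\[
R_n(z^1,\dots,z^n)=\sum_{q\in Q}\bigl(A(z^1)\cdots A(z^n)\bigr)_{q_0,q}.
\]
This form is linear in each argument. Its value at $(\chi(a_1,b_1),\dots,\chi(a_n,b_n))$ is the number of runs for the trace $\tau=a_1/b_1\dots a_n/b_n$. As $M$ is unambiguous, that number is $[\tau\in\Lang(M)]$. Define $R_n'$ for $M'$ in the same way.

By $\SI^*$-equivalence, $R_n-R_n'$ vanishes whenever every argument has the form $\chi(a,b)$ with $a\in\SI$. By multilinearity, it vanishes on $V(\SI)^n$, which contains $V(X)^n$. Hence $[\tau\in\Lang(M)]=[\tau\in\Lang(M')]$ for every trace $\tau$ with inputs in $X$.

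The last assertion follows from Proposition~\ref{prop:size} with $X=\DI$.
\end{proof}

For particular guard sets, a representative set may be smaller than any set spanning $\DI$. The freedom to choose $X$ combines the advantages of both notions.

\begin{corollary}\label{cor:prune}
Let $\mathcal C$ be a class of unambiguous SFSMs over $(\linG,E)$. Every set that is sufficient for $\mathcal C$ has a subset with at most $\rho\max\{1,t-1\}$ elements that is sufficient for $\mathcal C$. This applies, in particular, to every representative set for $(G,E)$ and the class of deterministic, completely specified SFSMs over $(G,E)$.
\end{corollary}
\begin{proof}
Apply Proposition~\ref{prop:size} and Theorem~\ref{th:main}, with the given sufficient set as $X$.
\end{proof}

\paragraph{Optimality.}
No other method of selecting inputs gives a better bound in terms of $r$ and $t$.

\begin{proposition}\label{prop:lower}
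For all $r\ge1$ and $t\ge2$, there are $r$ guards and $t$ assignments over $\DI=\DO=\ZZ$ such that every set sufficient for the deterministic, completely specified one-state SFSMs has at least $r(t-1)$ elements.
\end{proposition}
\begin{proof}
Index the residue classes modulo $r(t-1)$ as $B_{ij}$, where $1\le i\le r$ and $1\le j<t$. Let $g_i=\bigcup_jB_{ij}$. For $j<t$, let $e_j$ be the indicator function of $\bigcup_iB_{ij}$, and let $e_t=0$. Let $M$ have one loop $g_i/e_t$ for each $i$. Obtain $M_{ij}$ by changing the loop $g_i/e_t$ to $g_i/e_j$. The two machines differ exactly on the words containing an input from $B_{ij}$. Therefore a sufficient set meets every $B_{ij}$.
\end{proof}

\begin{remark}\label{rem:amb}
Unambiguity cannot be omitted. Let $\DI=\{0,1\}^p$, let $G$ consist of the $2p$ guards $x_i=0$ and $x_i=1$, and let $E$ contain one constant. The one-state machine with loops for $x_1=0$ and $x_1=1$ accepts every input. For $c\in\DI$, the one-state machine with the $p$ loops $x_i\ne c_i$ accepts every input except $c$. A set that is sufficient for all SFSMs over $(G,E)$ therefore contains all $2^{r/2}$ inputs.
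\end{remark}

\paragraph{An exact condition.}
A \emph{guard partition} is a subset $P\subseteq G$ that partitions $\DI$ into non-empty sets. A \emph{piecewise assignment} is a function $\DI\to\DO$ that coincides with some member of $E$ on each block of some guard partition. For guard partitions $P,P'$ and $X\subseteq\DI$, let $\mathcal G_X(P,P')$ be the bipartite graph on the disjoint union of $P$ and $P'$ in which $g\in P$ and $g'\in P'$ are adjacent if $g\cap g'\cap X\ne\emptyset$.

\begin{theorem}\label{th:exact}
Let $t\ge2$. A set $\SI\subseteq\DI$ is sufficient for the deterministic, completely specified SFSMs over $(G,E)$ if and only if both of the following conditions hold.
\begin{enumerate}
\item For all guard partitions $P,P'$, the graphs $\mathcal G_{\SI}(P,P')$ and $\mathcal G_{\DI}(P,P')$ have the same connected components.
\item Any two piecewise assignments that agree on $\SI$ are equal.
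\end{enumerate}
\end{theorem}
\begin{proof}
Assume both conditions. Let $q$ and $q'$ be $\SI^*$-equivalent states of machines $M$ and $M'$. Their one-step output functions are piecewise assignments that agree on $\SI$. By condition~2, these functions are equal.

The outgoing guards of $q$ and $q'$ form guard partitions $P$ and $P'$. Label each of these guards with the language, restricted to $\SI$, of the target of its transition. An edge of $\mathcal G_{\SI}(P,P')$ joins equal labels, because an input from $\SI$ takes $q$ and $q'$ to $\SI^*$-equivalent states. By condition~1, every edge of $\mathcal G_{\DI}(P,P')$ joins equal labels as well. Thus every $a\in\DI$ produces equal outputs at $q$ and $q'$ and leads to $\SI^*$-equivalent states. Induction on the length of input words shows that $q$ and $q'$ have the same language.

Conversely, if condition~2 fails, the two piecewise assignments define inequivalent one-state machines that are $\SI^*$-equivalent.

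If condition~1 fails, there are $g\in P$, $g'\in P'$ and $a\in g\cap g'$ such that $g'$ lies outside the component $C$ of $g$ in $\mathcal G_{\SI}(P,P')$. Construct $M$ with an initial state and two further states $s_1,s_2$. State $s_i$ has a loop with assignment $e_i$ for each guard in $P$. The initial state has a transition with assignment $e_1$ for each guard in $P$. It leads to $s_1$ if the corresponding vertex belongs to $C$, and to $s_2$ otherwise. Construct $M'$ in the same way from $P'$. A first input from $\SI$ takes both machines to the same $s_i$, so they are $\SI^*$-equivalent. Choose $a'$ with $e_1(a')\ne e_2(a')$. The machines differ on the word $aa'$.
\end{proof}

A representative set makes the two graphs in condition~1 equal. Theorem~\ref{th:exact} shows that a spanning forest is enough.

\paragraph{Complete test suites.}
A test suite is a finite set of input words. It is \emph{complete} for a fault domain with respect to $M$ if every member of the domain that produces the outputs of $M$ on these words has the language of $M$. Let $\mathcal D(m)$ consist of the deterministic, completely specified SFSMs over $(\linG,E)$ with at most $m$ pairwise inequivalent reachable states.

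\begin{corollary}\label{cor:test}
Let $M\in\mathcal D(m)$, and let the finite set $\SI$ span $\DI$. Let $\mathrm{TS}\subseteq\SI^*$ be complete, with respect to $M|_{\SI}$, for the DFSMs with at most $m$ states, inputs $\SI$ and outputs $\{e(a)\mid e\in E,\ a\in\SI\}$. Then $\mathrm{TS}$ is complete for $\mathcal D(m)$ with respect to $M$.
\end{corollary}
\begin{proof}
Let $M'\in\mathcal D(m)$ pass $\mathrm{TS}$. Restriction to $\SI$ creates no new reachable states and preserves equivalence of states. So $M'|_{\SI}$ is equivalent to a DFSM with at most $m$ states, and hence to $M|_{\SI}$. Theorem~\ref{th:main} gives $\Lang(M')=\Lang(M)$.
\end{proof}

\section{Model learning}\label{sec:learn}
An \emph{input class} is a maximal set of inputs with the same guard vector. The lifting procedure in~\cite[Section~5]{HP} needs a sample from every class induced by the branching conditions of the system. A spanning set may miss most classes. We recover the behaviour on these classes by solving linear equations.

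\subsection{Lifting a learned DFSM}
Suppose that the system is represented by an unknown $M\in\mathcal D(m)$, and let the finite set $\SI$ span $\DI$. As in~\cite{HP}, a DFSM learner whose equivalence queries are answered by complete testing returns a minimal DFSM $H_{\SI}$ equivalent to $M|_{\SI}$. Let $S$ be its state set. For $s,s'\in S$, consider the following equations for $z\in\QQ^{G\times E}$:
\begin{equation}\label{eq:lift}
z\cdot\chi(a,e(a))=\bigl[\,s\xrightarrow{a/e(a)}s'\text{ in }H_{\SI}\,\bigr]
\qquad(a\in\SI,\ e\in E).
\end{equation}
Given solutions $z^{s,s'}$, define
\[
g_{s,j,s'}=\{a\in\DI\mid z^{s,s'}\cdot\chi(a,e_j(a))=1\text{ and }e_i(a)\ne e_j(a)\text{ for all }i<j\}.
\]
These guards are Boolean combinations of members of $G$ and equalities between assignments. Let $H$ have the states and the initial state of $H_{\SI}$, and the transitions $(s,g_{s,j,s'},e_j,s')$.

\begin{theorem}\label{th:learn}
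Let $M\in\mathcal D(m)$, let the finite set $\SI$ span $\DI$, and let $H_{\SI}$ be a minimal DFSM equivalent to $M|_{\SI}$. Then all systems~\eqref{eq:lift} are solvable. For every choice of solutions, $H$ is deterministic and completely specified, and $\Lang(H)=\Lang(M)$.
\end{theorem}
\begin{proof}
By~\eqref{eq:sandwich}, $\Gamma(\DI)\otimes\one\subseteq V(\SI)\subseteq\Gamma(\SI)\otimes\QQ^E$, so $\Gamma(\SI)=\Gamma(\DI)$. If $g\in\linG$ misses $\SI$, then $\lambda_g$ vanishes on this space and $g$ is empty. Consequently, each reachable state $q$ of $M$ is reachable by a word over $\SI$. It is therefore $\SI^*$-equivalent to a unique state $\eta(q)\in S$. The map $\eta$ is onto. It preserves the initial state and all steps with inputs in $\SI$.

Fix a reachable state $q$, let $s=\eta(q)$, and let $s'\in S$. Define
\[
f(a,b)=\sum_{(q,g,e,q')\in h,\ \eta(q')=s'}[a\in g]\,[e(a)=b].
\]
As in the proof of Theorem~\ref{th:main}, $f(a,b)=z\cdot\chi(a,b)$ for a fixed vector $z$. Since $\eta$ preserves steps with inputs in $\SI$, this vector solves~\eqref{eq:lift}. The difference of two solutions is orthogonal to $V(\SI)=V(\DI)$. Hence $z^{s,s'}\cdot\chi(a,b)=f(a,b)$ for all $a$ and $b$.

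Let $a\in\DI$, and suppose that $M$ moves from $q$ to $q'$ on $a$ with output $b$. By the last identity, $a\in g_{s,j,s'}$ holds exactly if $s'=\eta(q')$ and $j$ is the least index with $e_j(a)=b$. So $a$ enables exactly one transition of $H$ at $s$. It produces $b$ and leads to $\eta(q')$. Induction on input words completes the proof.
\end{proof}

\subsection{Bounded branching depth}
Suppose that the system has $p$ branching conditions, and that in each state a decision tree of depth at most $\ell$ over these conditions selects the transition. Let $G$ consist of all conjunctions of at most $\ell$ conditions, including the empty conjunction. The indicator function of a leaf is a product of at most $\ell$ factors $[c]$ or $1-[c]$, where $c$ is a condition. Expanding the product shows that each leaf belongs to $\linG$, and so does each disjoint union of leaves. Theorem~\ref{th:learn} therefore applies with
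\[
|\SI|\le\max\{1,t-1\}\sum_{i=0}^{\ell}\binom pi .
\]
For fixed $\ell$, this is polynomial in $p$. One sample per input class can require $2^p$ inputs.

\section{Constructing finite spanning input sets}\label{sec:alg}
If $X$ is a given finite set, such as a representative set, the proof of Proposition~\ref{prop:size} needs only evaluation of guards and assignments, and Gaussian elimination. For $X=\DI$, we use an SMT solver.

\subsection{Solver assumptions}
We assume that the solver decides Boolean combinations of guards and equalities $e(x)=e'(x)$, and returns a witness for each satisfiable formula. This asks more than~\cite{HP}, where a query contains two guards and at most one disequality. For fixed $z$ and $e$,
\[
z\cdot\chi(x,e(x))=\sum_{g\in G,\ e'\in E}z_{g,e'}\,[\,g(x)\wedge e'(x)=e(x)\,].
\]
Thus $z\cdot\chi(x,e(x))\ne0$ is such a Boolean combination, written as a pseudo-Boolean constraint. The same holds for $z\cdot\gamma(x)\ne0$ with $z\in\QQ^G$.

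\subsection{Construction and correctness}
\begin{algorithm}[H]
\caption{Construct a set that spans $\DI$}\label{alg:span}
\begin{algorithmic}[1]
\STATE $\SI\gets\emptyset$
\REPEAT
 \STATE compute a basis $B$ of $\bigl(V(\SI)+\QQ^G\otimes\one\bigr)^\perp$
 \STATE solve $\bigvee_{z\in B}\bigvee_{e\in E}\ z\cdot\chi(x,e(x))\ne0$; add the witness, if any, to $\SI$
\UNTIL{the formula is unsatisfiable}
\REPEAT
 \STATE compute a basis $B$ of $\Gamma(\SI)^\perp$
 \STATE solve $\bigvee_{z\in B}\ z\cdot\gamma(x)\ne0$; add the witness, if any, to $\SI$
\UNTIL{the formula is unsatisfiable}
\STATE \textbf{return} $\SI$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:alg}
Under the solver assumptions above, Algorithm~\ref{alg:span} returns a set of at most $\rho\max\{1,t-1\}$ inputs that spans $\DI$. It calls the solver at most $\rho\max\{1,t-1\}+2$ times.
\end{proposition}
\begin{proof}
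An input satisfies the first formula exactly if it enlarges $\pi V(\SI)$. It satisfies the second exactly if it enlarges $\Gamma(\SI)$. The loops therefore carry out the two stages in the proof of Proposition~\ref{prop:size}. Every call adds an input, except for the last call of each loop.
\end{proof}

\section{Machines with registers}\label{sec:reg}
With registers, an input can influence outputs arbitrarily many steps later, and a finite alphabet can generate infinitely many configurations. We show that the number of inputs needed can still be bounded independently of the number of states.

\subsection{Model and samples}
Let $F$ be a field, $\DI\subseteq F^d$ and $\DO=F^o$. A \emph{$k$-register SFSM} has finitely many states and finitely many transitions $(q,g,u,e,q_1)$, where
\[
g\in\linG,\qquad u\colon F^k\times F^d\to F^k,\qquad e\colon F^k\times F^d\to F^o .
\]
In the \emph{configuration} $(q,v)$, this transition accepts $a\in g$, produces $e(v,a)$ and leads to $(q_1,u(v,a))$. We write $M[v]$ for the machine started in $(q_0,v)$. Runs, languages and unambiguity are defined as before, for any starting configuration. Unknown coefficients can be modelled by registers that never change. We consider two settings.
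\begin{description}
\item[Polynomial setting.] All maps $u,e$ are polynomial. A \emph{zero set} is the set of common zeros of a family of polynomials. A \emph{piece} is a non-empty Zariski-irreducible subset $Y$ of an input class, and $\widehat Y$ is its Zariski closure in $F^d$.
\item[Analytic setting.] Here $F=\RR$, the input classes are Lebesgue measurable, and all maps $u,e$ are real analytic on $\RR^k\times\RR^d$. A \emph{zero set} is the set of common zeros of a family of everywhere real analytic functions. A \emph{piece} is an input class $Y$ of positive measure, and $\widehat Y=\RR^d$.
\end{description}
In both settings, zero sets are closed under arbitrary intersections and finite unions. We write $\gamma(Y)$ for the common guard vector of the inputs in a piece $Y$.

\begin{definition}
A finite set $\BB$ of pieces is a \emph{frame} if, for every $a\in\DI$, the vector $\gamma(a)$ is a linear combination of the vectors $\gamma(Y)$ with $Y\in\BB$ and $a\in\widehat Y$. The guard set $G$ is \emph{thick} if the vectors $\gamma(Y)$ of the pieces with $\widehat Y=F^d$ span $\Gamma(\DI)$.
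\end{definition}

A thick guard set has a frame with $\rho\le r$ pieces, obtained by choosing a basis. Examples are Boolean combinations of thresholds $x_i\le c$ on $\RR^d$ and, in the polynomial setting, of congruences on $\ZZ^d\subseteq\QQ^d$. In the polynomial setting, every guard set has a frame, namely the set of irreducible components of its input classes.

A subset of a finite product of pieces is \emph{negligible} in the analytic setting if it has measure zero. In the polynomial setting, it is negligible if some polynomial vanishes on it but not on the whole product. Products of irreducible sets are irreducible. Thus, in both settings, finite unions of negligible sets are negligible, and the whole product is not.

For a frame $\BB$ and $K\ge0$, a \emph{sample} is an element $\omega$ of
\[
\Omega=\prod_{Y\in\BB}Y^{K+1}.
\]
Let $\Sigma_\omega$ be the set of its entries, so that $|\Sigma_\omega|\le|\BB|(K+1)$.

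The next lemma is a form of the dimension argument of Heintz and Schnorr~\cite{HS} and of Sontag~\cite{Sontag}. We include a proof of the version needed here.

\begin{lemma}\label{lem:hit}
Let $Z\subseteq F^K\times F^d$ be a zero set and $Y$ a piece. All $(a_0,\dots,a_K)\in Y^{K+1}$ outside a negligible set have the following property: for every $w\in F^K$, if $(w,a_i)\in Z$ for all $i$, then $\{w\}\times\widehat Y\subseteq Z$.
\end{lemma}
\begin{proof}
\emph{Polynomial setting.} Let $L$ be the algebraic closure of $F$. Let $Z_L$ be defined over $L$ by the equations of $Z$, and let $Y_L$ be the closure of $Y$ in $L^d$. A polynomial over $L$ vanishes at a point with coordinates in $F$ exactly if its components with respect to an $F$-basis of $L$ do. So both fields induce the same topology on such points. Hence $Y_L$ is irreducible and contains $\widehat Y$.

Let $\delta=\dim Y_L$. If $\delta=0$, then $Y_L$ is a point and the claim is immediate. Otherwise, let $U$ be the open set of all $w\in L^K$ with $\{w\}\times Y_L\not\subseteq Z_L$, and put
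\[
J=\{(w,a_0,\dots,a_K)\in U\times Y_L^{K+1}\mid (w,a_i)\in Z_L\text{ for all }i\}.
\]
Each fibre of $J$ over $U$ is the $(K+1)$-th power of a proper closed subset of $Y_L$. Therefore
\[
\dim J\le K+(K+1)(\delta-1)<(K+1)\delta .
\]
The projection of $J$ thus lies in a proper closed subset of $Y_L^{K+1}$. This subset contains all tuples that violate the property. It does not contain $Y^{K+1}$, which is dense in $Y_L^{K+1}$. So the violating tuples form a negligible set.

\emph{Analytic setting.} By the Lindel\"of property, a countable family of analytic functions defines $Z$. Suppose that $(a_0,\dots,a_K)$ violates the property for $w$. For some $f$ in the family, $f(w,\cdot)$ is not identically zero but vanishes at every $a_i$. It vanishes there to finite order. So for each $i$, some iterated partial derivative $f_i$ of $f$ in the input variables, possibly $f$ itself, satisfies
\[
f_i(w,a_i)=0,\qquad \nabla_x f_i(w,a_i)\ne0 .
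\]
For fixed $f_0,\dots,f_K$, these conditions define a smooth submanifold of $\RR^K\times\RR^{d(K+1)}$ of codimension $K+1$, because the non-zero gradients belong to different blocks of variables. Its dimension is $d(K+1)-1$, so its projection to $\RR^{d(K+1)}$ has measure zero. There are only countably many choices of $f_0,\dots,f_K$.
\end{proof}

\subsection{The equivalence theorem}
\begin{theorem}\label{th:reg}
In either setting, let $\BB$ be a frame, and let $M$ and $M'$ be register SFSMs with at most $K$ registers in total. All samples $\omega\in\Omega$ outside a negligible set have the following property. For all initial values $v,v'$ such that $M[v]$ and $M'[v']$ are unambiguous,
\[
M[v]\text{ and }M'[v']\text{ are $\Sigma_\omega^*$-equivalent}\quad\Longrightarrow\quad\Lang(M[v])=\Lang(M'[v']).
\]
In the polynomial setting, agreement on the words in $\Sigma_\omega^{\le N}$ is enough, for some $N$ independent of $\omega$, $v$ and $v'$. If $G$ is thick, the frame can be chosen so that $|\Sigma_\omega|\le\rho(K+1)$.
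\end{theorem}
\begin{proof}
By adding unused registers, we may assume that there are exactly $K$ in total.

\emph{Step 1: separating guard vectors from data.}
For a configuration $(q,v)$ of $M$ and $\alpha\in\DI^*$, let $\out_q(v,\alpha)$ be the formal sum of the output words of all paths from $(q,v)$ enabled by $\alpha$. It is an element of the $\QQ$-vector space with basis $\DO^*$. For an unambiguous configuration, all coefficients are $0$ or $1$, so the sum describes exactly the traces with input word $\alpha$.

For $\xi\in\QQ^G$ and $x\in F^d$, define
\[
T_q(\xi;v,x,\alpha)=\sum_{(q,g,u,e,q_1)}\lambda_g(\xi)\;\bigl(e(v,x)\,.\,\out_{q_1}(u(v,x),\alpha)\bigr).
\]
The sum ranges over the transitions leaving $q$, and the dot prefixes an output to every word of a formal sum. This expression is linear in $\xi$, and
\begin{equation}\label{eq:step}
\out_q(v,a\alpha)=T_q(\gamma(a);v,a,\alpha)\qquad(a\in\DI).
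\end{equation}
Define $\out'$ and $T'$ for $M'$ in the same way.

\emph{Step 2: choosing the sample.}
Guards do not read registers, so the paths enabled by $\alpha$ do not depend on the register values. Moreover, $\lambda_g(\gamma(Y))\in\{0,1\}$ for every piece $Y$. For fixed $q$, $Y$ and $\alpha$, the expression $T_q(\gamma(Y);v,x,\alpha)$ is therefore the sum of a fixed finite list of words whose letters are polynomial, respectively analytic, functions of $(v,x)$. Two such sums are equal exactly if one list is a permutation of the other. This condition defines a finite union of zero sets. Consequently,
\[
Z(q,q',Y,j)=\bigl\{(v,v',x)\bigm| T_q(\gamma(Y);v,x,\alpha)=T'_{q'}(\gamma(Y);v',x,\alpha)\text{ for all }\alpha\in\DI^{\le j}\bigr\}
\]
is a zero set in $F^K\times F^d$.

Call $\omega$ \emph{$n$-good} if, for all $q,q'$, all $Y\in\BB$ and all $j<n$, its component in $Y^{K+1}$ has the property of Lemma~\ref{lem:hit} for $Z(q,q',Y,j)$. These are finitely many conditions. So the samples that are not $n$-good form a negligible set.

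\emph{Step 3: induction on the length.}
We claim that, for $n$-good $\omega$, any two unambiguous configurations $(q,v)$ of $M$ and $(q',v')$ of $M'$ that agree on $\Sigma_\omega^{\le n}$ also agree on $\DI^{\le n}$. The case $n=0$ is trivial. Let $n\ge1$, and note that $\omega$ is also $(n-1)$-good.

Take $a\in\Sigma_\omega$ and $b\in\DO$. By agreement on words of length one, either both configurations have a step $a/b$ or neither has. If they do, unambiguity implies that each has exactly one such step, and that the two successors are unambiguous. These successors agree on $\Sigma_\omega^{\le n-1}$, and hence on $\DI^{\le n-1}$ by induction. Summing over $b$ gives
\[
\out_q(v,a\alpha)=\out'_{q'}(v',a\alpha)\qquad(a\in\Sigma_\omega,\ \alpha\in\DI^{\le n-1}).
\]
Let $Y\in\BB$. By~\eqref{eq:step}, $(v,v',a)\in Z(q,q',Y,n-1)$ for each of the $K+1$ inputs $a$ sampled from $Y$. As $\omega$ is $n$-good,
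\begin{equation}\label{eq:hull}
T_q(\gamma(Y);v,x,\alpha)=T'_{q'}(\gamma(Y);v',x,\alpha)\qquad(x\in\widehat Y,\ \alpha\in\DI^{\le n-1}).
\end{equation}
Now let $a\in\DI$ be arbitrary. Since $\BB$ is a frame, $\gamma(a)=\sum_Yc_Y\gamma(Y)$ with $c_Y\in\QQ$, where $Y$ ranges over members of $\BB$ with $a\in\widehat Y$. Put $x=a$ in~\eqref{eq:hull}, multiply by $c_Y$ and add. Linearity in $\xi$ and~\eqref{eq:step} yield $\out_q(v,a\alpha)=\out'_{q'}(v',a\alpha)$. This proves the claim.

\emph{Step 4: all lengths.}
In the analytic setting, a countable union of negligible sets is negligible. Almost every sample is therefore $n$-good for all $n$, and the theorem follows.

In the polynomial setting, the argument of Step~2 shows that
\[
C_n=\{(v,v')\mid\out_{q_0}(v,\alpha)=\out'_{q_0'}(v',\alpha)\text{ for all }\alpha\in\DI^{\le n}\}
\]
is a zero set. By Hilbert's basis theorem, the chain $C_0\supseteq C_1\supseteq\cdots$ is constant from some index $N$ on. Let $\omega$ be $N$-good. If unambiguous machines $M[v]$ and $M'[v']$ agree on $\Sigma_\omega^{\le N}$, Step~3 gives $(v,v')\in C_N=\bigcap_nC_n$. Thus their languages coincide.
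\end{proof}

One sample can serve a whole fault domain.

\begin{corollary}\label{cor:reg}
Let $\BB$ be a frame, let $M[v]$ be an unambiguous reference machine with $k$ registers, let $k'\ge0$, and put $K=k+k'$.
\begin{enumerate}
\item In the analytic setting, fix a countable set of update and output maps. For almost every $\omega$, every unambiguous $k'$-register machine that uses these maps and is $\Sigma_\omega^*$-equivalent to $M[v]$ has the language of $M[v]$. Its number of states and its initial register values are arbitrary.
\item In the polynomial setting, fix a finite set of such maps and a state bound $m$, and let $M$ be deterministic and completely specified. There are $\omega$ and $N$ such that $\Sigma_\omega^{\le N}$ is a complete test suite, with respect to $M[v]$, for all deterministic, completely specified $k'$-register machines that use these maps and have at most $m$ states and arbitrary initial register values.
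\end{enumerate}
\end{corollary}
\begin{proof}
Up to renaming of states and the choice of initial values, there are countably many implementations in the first case and finitely many in the second. Take the union of the negligible sets from Theorem~\ref{th:reg} and, in the second case, the largest $N$.
\end{proof}

\subsection{Optimality and necessary restrictions}
\begin{proposition}\label{prop:reglower}
Let $r\ge1$ and $K\ge0$, and let $G$ partition $\DI=\RR$ into $r$ intervals of positive length. There are a register-free machine $M$ and polynomial $K$-register machines $M_1,\dots,M_r$, all deterministic and completely specified, with the following properties. Each $M_i[0]$ is inequivalent to $M$, and every input set over which all of them are inequivalent to $M$ has at least $r(K+1)$ elements.
\end{proposition}
\begin{proof}
Let $M$ always produce $0$. The machine $M_i$ stores its first $K$ inputs. If its first $K+1$ inputs $a_0,\dots,a_K$ all lie in the $i$-th interval, it produces $\prod_{j<l}(a_j-a_l)$ in step $K+1$. All other outputs are $0$. The product is non-zero exactly if these inputs are pairwise distinct. So $K+1$ inputs are needed from each interval.
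\end{proof}

\begin{remark}\label{rem:reg}
The state bound in Corollary~\ref{cor:reg}(2) is needed for the choice of inputs when $\DI=\ZZ$. Consider the three updates
\[
(v_1,v_2):=(x,1),\qquad (v_1,v_2):=(v_1+1,v_2),\qquad (v_1,v_2):=(v_1-1,v_1v_2).
\]
A machine can apply the first once, the second $p$ times and the third $2p+1$ times, and then produce $v_2=\prod_{|i|\le p}(a+i)$, where $a$ was the first input. If all its other outputs are $0$, no word over $\{-p,\dots,p\}$ distinguishes it from the zero machine.

The restriction on guards is needed as well. With one register and the guard $x>v$, a machine can produce $1$ after $p+1$ strictly increasing inputs, and $0$ otherwise. No set of $p$ inputs distinguishes it from the zero machine.
\end{remark}

\section{Related work}\label{sec:related}
\paragraph{Testing and learning symbolic machines.}
The closest work is that of Huang and Peleska~\cite{HP}. The reduction to finite instantiations, and the way it is applied to testing and learning, are taken from their article. We change the condition on the input set and the proof of equivalence. Earlier work by Huang, Krafczyk and Peleska~\cite{HKP} selects inputs from input/output equivalence classes. Petrenko~\cite{Petrenko} studies checking experiments for other fault domains, including one with arbitrary implementation guards. That domain is not covered here.

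Irie, Waga and Suenaga~\cite{IWS} learn symbolic Mealy automata with constant outputs. They discover the relevant inputs through equivalence queries over the full domain, whereas our input set is fixed in advance from $G$ and $E$.

\paragraph{Linear and algebraic methods.}
Matrix representations of automata go back to Sch\"utzenberger~\cite{Schutz}, and Stearns and Hunt~\cite{SH} compare unambiguous automata by counting runs. Symbolic weighted automata are studied in~\cite{SHYS}, and complete test suites for weighted and nondeterministic automata in~\cite{KKMR}. Theorem~\ref{th:main} applies linear dependence to the input alphabet. The use of transitivity in Theorem~\ref{th:exact} follows the idea behind the equivalence test of Hopcroft and Karp~\cite{HK}.

Heintz and Schnorr~\cite{HS} and Sontag~\cite{Sontag} show that the number of generic tests needed for a parametrised family of functions is governed by its dimension. Theorem~\ref{th:reg} applies this principle to one position of an input word at a time, with the register contents as parameters, and combines it with the linear relations between guards. The use of Hilbert's basis theorem to bound the length of counterexamples is standard; see~\cite{SMK,BDSW}.

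\section{Conclusion}\label{sec:conc}
For unambiguous register-free SFSMs with $r$ guards and $t\ge2$ output assignments, the worst-case number of inputs needed to preserve language equivalence is exactly $r(t-1)$. For unambiguous machines with $K$ registers in total, polynomial or analytic assignments and a thick set of input guards, it is $r(K+1)$. In neither case is a witness for every guard overlap required.

\paragraph{Limitations.}
The bounds are optimal in the worst case, but the constructed sets need not be smallest for a given $(G,E)$. They count input values and not test cases. Algorithm~\ref{alg:span} has a smaller worst-case number of solver calls than the construction in~\cite{HP} for large $r$, but its formulas are larger. For register machines, the results assume exact arithmetic, and we give no bound on the test length $N$ or on the magnitude of the inputs. Without thickness, a frame may have many more than $r$ pieces.

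\paragraph{Future work.}
Proposition~\ref{prop:reglower} places all registers in one machine. It remains open whether fewer inputs suffice when the registers are divided evenly. Other open questions are optimal bounds for language inclusion and the practical cost of Algorithm~\ref{alg:span}.

\section{Declaration of AI use}
This article, including its proofs, was produced by an AI system.

\end{document}
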